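# Universality of Euclidean projection onto skewed products of power cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A skewed product of power cones is the image, under an invertible linear map, of a finite product of three-dimensional power cones with rational exponents. We prove that a map on a bounded semialgebraic set is Lipschitz and semialgebraic if and only if it equals $A\circ\Pi_C\circ B$, where $A,B$ are affine and $\Pi_C$ is the Euclidean projection onto such a skewed product. For positively homogeneous maps the same holds on the whole space, with linear $A,B$. In particular, the projection onto every closed convex semialgebraic cone has this form. Exponents arbitrarily close to $1/2$ suffice. The result fails if the power cones are replaced by the symmetric cones, or by any finite family of semialgebraic cones.

*Key words and phrases.* power cone; Euclidean projection; semismooth; semialgebraic map.

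## 1. Introduction

The local speed of many algorithms for conic optimization depends on differential properties of the Euclidean projection onto the cone. For symmetric cones the projection is strongly semismooth [17]. For a general semialgebraic convex set it is Lipschitz and semialgebraic, hence semismooth [3]. Hien [9] showed that strong semismoothness can fail for the power cone

$$K^{(p,q)}=\{(x,y,z)\in\mathbb R_+\times\mathbb R_+\times\mathbb R:\ |z|\le x^py^q\},\qquad p,q>0,\quad p+q=1,$$

and found the two kinds of points where it does. Chen, Ma and Sun [4] later constructed slices of the semidefinite cone with arbitrarily small order of semismoothness.

These examples raise the question of which other kinds of singular behaviour a projection can have. We show that, in the semialgebraic setting, the power cones generate all of them. Call $C$ a *skewed product of power cones* if $C=L(K_1\times\dots\times K_l)$, where $L$ is linear and invertible and each $K_i$ is a cone $K^{(p,q)}$ with rational $p$. We prove that every Lipschitz semialgebraic map $f$ on a bounded set can be written exactly as

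$$f=A\circ\Pi_C\circ B \tag{1}$$

with affine $A,B$. If $f$ is Lipschitz, semialgebraic and positively homogeneous on $\mathbb R^n$, then (1) holds everywhere with linear $A,B$. Thus, on bounded sets, a property that survives composition with affine maps holds for all these projections only if it holds for all Lipschitz semialgebraic maps.

No linear constraint is added to the product of cones in (1), and no variable is projected out of it. Equivalently, $f(x)$ is read off from the minimizer of a strongly convex quadratic function over $K_1\times\dots\times K_l$, with $x$ entering only the linear term. Such a problem is nondegenerate at every feasible point. Over symmetric cones its solution map is always strongly semismooth, so the singularities found in [9] are essential.

The closest earlier results concern piecewise affine maps. Continuous piecewise affine functions are built from affine ones by maxima and minima [12], and they are solution maps of parametric linear and quadratic programs [8]. Arbitrary continuous maps on compact convex sets can be obtained if arbitrary convex programs are allowed [1]. There is also a large literature on representing convex *sets* by standard cones. Compact convex semialgebraic sets with Nash-smooth boundary of strictly positive curvature are second order cone representable [16]. On the other hand, the $3\times3$ semidefinite cone is not [7], and some convex semialgebraic cones have no semidefinite representation [15]. Since rational power cones are second order cone representable, those cones cannot be modelled by rational power cones. Their projections nevertheless have the form (1).

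Section 2 collects the preliminaries. Section 3 proves the representation theorems and shows that other natural families of cones are insufficient. Two facts on semialgebraic germs are proved in the Appendix.

**1.1. Notations.** We write $[x]_+=\max\{x,0\}$, and $\|\cdot\|$ for the Euclidean norm and its operator norm. The polar of a cone $K$ is $K^o$. Lipschitz means globally Lipschitz on the stated domain, and positively homogeneous means of degree one. For $u\in\mathbb R^n$ we put $u_{<i}=(u_1,\dots,u_{i-1})$ and $u'=u_{<n}$, and $u_{\ne i}$ is $u$ with its $i$-th coordinate deleted.

## 2. Preliminaries

### 2.1. Projection and reflection

Let $K$ be a closed convex cone. By Moreau decomposition, if $\xi\in K$, $\sigma\in K^o$ and $\langle\xi,\sigma\rangle=0$, then $\Pi_K(\xi+\sigma)=\xi$ and $\Pi_{K^o}(\xi+\sigma)=\sigma$. Every point has such a decomposition. The reflection

$$\rho_K=2\Pi_K-I=\Pi_K-\Pi_{K^o}$$

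is nonexpansive and positively homogeneous, and $\rho_{K^o}=-\rho_K$.

**Proposition 2.1.** ([9, Propositions 2.2 and 2.3]) *The polar of $K^{(p,q)}$ is the image of $K^{(p,q)}$ under $(x,y,z)\mapsto(-px,-qy,z)$. The projection of $(x,0,0)$ onto $K^{(p,q)}$ is $([x]_+,0,0)$.*

### 2.2. Lipschitz cells and Nash germs

A semialgebraic function $f$ with Lipschitz constant $c$ on a subset of $\mathbb R^n$ has the Lipschitz semialgebraic extension $x\mapsto\inf_u(f(u)+c\|x-u\|)$ to $\mathbb R^n$.

**Definition 2.1.** A *Lipschitz cell* is a set which, after a permutation of the coordinates, has the form

$$U=\{u:\ a_i(u_{<i})<u_i<b_i(u_{<i}),\ i=1,\dots,n\}.$$

Here $a_i,b_i$ are Lipschitz semialgebraic functions on $\mathbb R^{i-1}$, and $a_i<b_i$ on the set defined by the first $i-1$ conditions.

**Proposition 2.2.** ([14], see also [10]) *Up to a set of dimension less than $n$, every bounded open semialgebraic subset of $\mathbb R^n$ is a finite union of Lipschitz cells contained in it. Any two points $u,v$ of such a cell are joined within it by an arc of length at most a constant times $\|u-v\|$.*

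A *Nash germ* is a germ of an analytic semialgebraic function at a point. Nash germs are preserved by composition, differentiation and the implicit function theorem.

**Proposition 2.3.** ([2, Chapter 8]) *The Nash germs at $0\in\mathbb R^k$ form a Noetherian local ring. For each such germ $N$ there are Nash germs $\nu=(\nu_1,\dots,\nu_l)$ vanishing at $0$, with $\nu_1=N-N(0)$, and a polynomial map $P:\mathbb R^{k+l}\to\mathbb R^l$, such that $P(s,\nu(s))=0$ and $\partial P/\partial\nu\,(0,0)$ is invertible.*

The second assertion is the local form of the Artin–Mazur theorem.

### 2.3. Germs along an ultrafilter

We localize at ultrafilters, as in Madden's approach to the Pierce–Birkhoff problem [11]. Call an ultrafilter $\alpha$ of semialgebraic subsets of $\mathbb R^n$ *generic* if all its members have dimension $n$ and one of them is bounded. Identify two semialgebraic functions when they agree on a member of $\alpha$. The resulting germs form a real closed field $\mathbb F$, algebraic over $\mathbb R(u_1,\dots,u_n)$; see [2, Chapter 7]. The projection $u\mapsto u'$ sends $\alpha$ to a generic ultrafilter $\alpha'$ on $\mathbb R^{n-1}$, with field of germs $\mathbb F_0\subset\mathbb F$.

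For $f,g\in\mathbb F$ we write $f\lesssim g$ if $|f|\le c|g|$ for some real $c$, and $f\ll g$ if this holds for every real $c>0$. We write $f\asymp g$ if $f\lesssim g\lesssim f$. A germ is *bounded* if $f\lesssim1$ and *infinitesimal* if $f\ll1$. A bounded germ differs by an infinitesimal from a unique real number, its *limit*. If $\mu$ is a tuple of bounded germs and $N$ is a Nash germ at its limit, then $N(\mu)\in\mathbb F$ is defined. We call it a *Nash function of $\mu$*.

Every germ is analytic on an open member of $\alpha$, so it has a gradient. By Proposition 2.2 and the extension formula, *a germ has bounded gradient if and only if it is the germ of a Lipschitz semialgebraic function on $\mathbb R^n$.*

A *wall distance* of $\alpha$ is a germ $|u_i-\varphi(u_{\ne i})|$ with $\varphi$ Lipschitz and semialgebraic. It is positive and has bounded gradient. A *center* is a Lipschitz semialgebraic function $\theta$ of $u'$.

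The next proposition is a version, for germs and with Nash units, of Parusiński's preparation theorem with Lipschitz centers [13]. It and Proposition 2.5 are proved in the Appendix.

**Proposition 2.4.** *Let $\alpha$ be generic and $n\ge1$. After a permutation of the coordinates, one of the following cases holds.*

(R) *There is a center $\theta$ such that $y=|u_n-\theta|$ has these properties.*

- *If $r$ is $1$ or a wall distance of $\alpha'$, then $y\ll r$.*
- *Every nonzero germ is $\asymp cy^e$ for some $c\in\mathbb F_0$ and $e\in\mathbb Q$.*
- *Every bounded germ is a Nash function of finitely many infinitesimals of the form $cy^e$.*

(I) *The following properties hold.*

- *If $r$ is $1$, a wall distance, or $|u_n-c|$ with $c\in\mathbb F_0$, then $|u_n-\theta|\ll r$ for some center $\theta$.*
- *Every nonzero germ is $\asymp c$ for some $c\in\mathbb F_0$.*
- *Every bounded germ equals $N((u_n-\theta)/c,\,b)$, where $N$ is a Nash germ at $0$, $\theta$ is a center, $0<c\in\mathbb F_0$, $b\in\mathbb F_0^k$, and all the arguments are infinitesimal.*

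**Proposition 2.5.** *For any finite set of nonzero germs there is $r$, equal to $1$ or to a wall distance, such that $r\|\nabla f\|\lesssim f$ for every $f$ in the set.*

## 3. Universality of Euclidean projection onto skewed products

Fix an integer $k_0\ge1$. Call a cone *admissible* if it is a finite product of cones $K^{(p,q)}$, each satisfying

$$p=q=\tfrac12\qquad\text{or}\qquad \{p,q\}=\Big\{\tfrac{k}{2k+1},\tfrac{k+1}{2k+1}\Big\}\ \text{ for some integer } k\ge k_0 .$$

**Theorem 3.1.** *Let $D\subset\mathbb R^n$ be a bounded semialgebraic set and let $f:D\to\mathbb R^m$. The following are equivalent.*

(i) *$f$ is Lipschitz and semialgebraic.*

(ii) *$f=A\circ\Pi_C\circ B$ on $D$, for some affine maps $A,B$ and some skewed product of power cones $C$.*

*Moreover, in* (ii) *one can take $C=LK$ with $K$ admissible and $L$ invertible.*

The proof needs six lemmas. It is convenient to work with fixed point equations. Equations of this type, and the rescaling used to compose them, are familiar from implicit neural networks [5, 18].

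**Definition 3.1.** A map $f:\mathbb R^n\to\mathbb R^m$ is *realizable* if there are an admissible cone $K$, matrices $S,E$ with $\|S\|<1$, and affine maps $b,d$ such that

$$f(x)=E\rho_K(\zeta)+d(x),\qquad\text{where}\qquad \zeta=S\rho_K(\zeta)+b(x). \tag{2}$$

By the contraction principle, $\zeta$ is unique and is a Lipschitz function of $x$. Hence realizable maps are Lipschitz and semialgebraic.

**Lemma 3.1.** (i) *Affine maps and projections onto admissible cones are realizable. Tuples, compositions and linear combinations of realizable maps are realizable. So are maxima and minima of finitely many realizable functions.*

(ii) *For every realizable $\phi$ there is $\varepsilon>0$ with the following property. If $T$ is linear and $\|T\|\le\varepsilon$, then $v=\phi(x+Tv)$ has a unique solution $v(x)$ for every $x$, and the map $v$ is realizable.*

*Proof.* (i) For affine maps and projections take $S=0$. For tuples take products of cones.

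To form $f_2\circ f_1$, substitute the output of the system for $f_1$ into the system for $f_2$, and replace the unknown $\zeta_2$ by $\eta\zeta_2$ with $\eta>0$. Since $\rho_K$ is positively homogeneous, we obtain a system (2) with matrix

$$\begin{pmatrix}S_1&0\\ \eta\, b_2^{\rm lin}E_1&S_2\end{pmatrix},$$

where the superscript denotes the linear part. Its norm is less than $1$ for small $\eta$. The remaining assertions follow, because $[x]_+$ is realizable by Proposition 2.1.

(ii) Let (2) realize $\phi$. Then $v=\phi(x+Tv)$ if and only if some $\zeta$ satisfies

$$\zeta=S\rho_K(\zeta)+b(x)+b^{\rm lin}Tv,\qquad v=E\rho_K(\zeta)+d(x)+d^{\rm lin}Tv .$$

For small $T$ we solve the second equation for $v$ and substitute into the first. This gives a system (2) with matrix $S+b^{\rm lin}T(I-d^{\rm lin}T)^{-1}E$, whose norm is less than $1$. □

The next lemma turns (2) into a single projection. It uses the self-duality of power cones.

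**Lemma 3.2.** *Every realizable map equals $A\circ\Pi_{LK}\circ B$, with $K$ admissible, $L$ invertible and $A,B$ affine.*

*Proof.* Start from (2). Add $n$ factors $K^{(1/2,1/2)}$ with the equations $\zeta_j=(x_j,0,0)$, so that $x$ is a linear function of $\zeta$. Then $f(x)$ is an affine function of $\xi=(\Pi_K(\zeta),\Pi_{K^o}(\zeta))$.

Put $\hat K=K\times K^o$ and define a linear map $\hat S$ by

$$\hat S(r,-r)=(Sr,Sr),\qquad \hat S(r,r)=(S^Tr,-S^Tr).$$

Then $\hat S$ is symmetric and $\|\hat S\|=\|S\|<1$. The point $\hat\zeta=(\zeta,\zeta)$ has $\rho_{\hat K}(\hat\zeta)=(\rho_K(\zeta),-\rho_K(\zeta))$. Therefore

$$\hat\zeta=\hat S\rho_{\hat K}(\hat\zeta)+\hat b(x),\qquad \hat b=(b,b).$$

Write $\hat\zeta=\xi+\sigma$ for the Moreau decomposition with respect to $\hat K$. The last equation becomes

$$M\xi+\sigma=(I+\hat S)^{-1}\hat b(x),\qquad M=(I+\hat S)^{-1}(I-\hat S).$$

The matrix $M$ is symmetric and positive definite. With $G=M^{1/2}$ we get

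$$G\xi+G^{-1}\sigma=G^{-1}(I+\hat S)^{-1}\hat b(x)=:B(x).$$

The two terms on the left are orthogonal and lie in $G\hat K$ and $(G\hat K)^o$ respectively. Hence $\xi=G^{-1}\Pi_{G\hat K}(B(x))$. By Proposition 2.1, $G\hat K$ is an invertible linear image of $K\times K$. □

We now realize an exact square. This is not automatic, because $a^2/w$ has unbounded slope while (2) must be a strict contraction on the whole space. The construction passes through the circle.

**Lemma 3.3.** *There is a realizable function $Q$ with $Q(a,w)=a^2/w$ whenever $w>0$ and $|a|\le w/3$.*

*Proof.* Let $K=K^{(1/2,1/2)}$, $s=a/w$ and $c=\sqrt{1-s^2}$. Then $c>2|s|$, so

$$\xi=w(c+2s)\,(1+c,\,1-c,\,s)\in K,\qquad \sigma=w(c-2s)\,(c-1,\,-1-c,\,2s)\in K^o,$$

and $\langle\xi,\sigma\rangle=0$. Put $v=(wc,\,wcs,\,ws^2)$ and

$$P_0^\pm=v_1\pm2a,\qquad P_1^\pm=w-v_3\pm2v_2,\qquad P_2^\pm=v_2\pm2v_3 .$$

Then

$$\xi=(P_0^++P_1^+,\ P_0^+-P_1^+,\ P_2^+),\qquad \sigma=(P_1^--P_0^-,\ -P_0^--P_1^-,\ 2P_2^-).$$

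These formulas have the form $\xi=Xv+\xi_0(a,w)$ and $\sigma=Yv+\sigma_0(a,w)$, with constant $3\times3$ matrices $X,Y$ and linear maps $\xi_0,\sigma_0$. Setting $a=w=0$ in them gives, for every $v\in\mathbb R^3$,

$$\langle Xv,Yv\rangle=2(-P_0^+P_0^-+P_1^+P_1^-+P_2^+P_2^-)=-2(v_1^2+3v_2^2+3v_3^2).$$

Thus $\|(X+Y)v\|<\|(X-Y)v\|$ for $v\ne0$. So $X-Y$ is invertible, and $S=(X+Y)(X-Y)^{-1}$ has norm less than $1$.

The point $\zeta=\xi+\sigma$ has $\rho_K(\zeta)=\xi-\sigma$. Consequently

$$\zeta=S\rho_K(\zeta)+(\xi_0+\sigma_0)-S(\xi_0-\sigma_0),\qquad v=(X-Y)^{-1}(\rho_K(\zeta)-\xi_0+\sigma_0).$$

This is a system (2) with input $(a,w)$, and $v_3=a^2/w$. □

**Lemma 3.4.** *Let $N$ be a Nash germ at $0\in\mathbb R^k$. There are $\delta>0$ and a realizable function that equals $wN(a/w)$ whenever $w>0$ and $\|a\|\le\delta w$.*

*Proof.* We first find Nash germs $\pi=(\pi_1,\dots,\pi_l)$ vanishing at $0$, and linear forms $\ell_0,\dots,\ell_l$, such that

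$$N(s)=N(0)+\ell_0(s,\pi),\qquad \pi_j=\ell_j(s,\pi)^2\quad(j=1,\dots,l). \tag{3}$$

By Proposition 2.3, $\nu$ is a linear function of $s$ plus a polynomial in $(s,\nu)$ whose terms have degrees between $2$ and some $d$. Let $\omega$ list all monomials in $(s,\nu)$ of these degrees. Then $\nu$ is linear in $(s,\omega)$. Each entry of $\omega$ is therefore a product of two linear forms in $(s,\omega)$, and so a difference of two squares of such forms. Let $\pi$ list these squares. Then $\omega$ is linear in $\pi$, and (3) follows.

For $\eta>0$ consider the equations

$$v_j=Q\big(\eta^{-1}\ell_j(a,0)+\eta\,\ell_j(0,v),\ w\big),\qquad j=1,\dots,l .$$

Apply Lemma 3.1 (ii) to $\phi=Q\times\dots\times Q$. For a fixed small $\eta$, the equations have a unique solution $v(a,w)$, and it is realizable.

If $w>0$ and $s=a/w$ is small, then $v=\eta^{-2}w\pi(s)$ is a solution. Indeed, the first argument of $Q$ is then $\eta^{-1}w\ell_j(s,\pi(s))$, which is at most $w/3$ in absolute value, so (3) applies. Hence $wN(a/w)=wN(0)+\ell_0(a,\eta^2v(a,w))$. □

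Now let $\alpha$ be a generic ultrafilter, and let $\mathcal C\subset\mathbb F$ be the real vector space of germs of realizable functions. For $0<w\in\mathcal C$ put

$$\mathcal A(w)=\{\mu\in\mathbb F:\ \mu\text{ is bounded and }w\mu\in\mathcal C\}.$$

**Lemma 3.5.** *Let $w,z,\lambda$ be positive elements of $\mathcal C$.*

(i) *Every Nash function of elements of $\mathcal A(w)$ lies in $\mathcal A(w)$. If $z\lesssim w$, then $z/w\in\mathcal A(w)\subset\mathcal A(z)$.*

(ii) *Let $K^{(p,q)}$ be admissible, and put $e=p/q$ and $g=\lambda(z/w)^e$. If $z\ll w$ and $g\ll z$, then $g\in\mathcal C$.*

*Proof.* (i) Subtract the limits from the given elements and apply Lemma 3.4. In particular, $\mathcal A(w)$ is a ring. If $z\lesssim w$ and $\mu\in\mathcal A(w)$, then $z\mu=w\cdot(z/w)\mu\in\mathcal C$.

(ii) Suppose first that $z\lesssim\lambda$. For positive $\tilde w,\tilde z,\tilde\lambda$ put $\tilde\mu=\tilde z/\tilde w$ and

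$$\xi=(\tilde w,\ \tilde z\tilde\mu^e,\ \tilde z),\qquad \sigma=\tilde\lambda\,(-e\tilde\mu^{1+e},\ -1,\ (1+e)\tilde\mu^e).$$

Since $1+e=1/q$, the point $\xi$ lies in $K^{(p,q)}$. The point $\sigma$ lies in the polar cone by the weighted arithmetic–geometric mean inequality, and $\langle\xi,\sigma\rangle=0$.

We solve $\xi+\sigma=(w,-\lambda,z)$. Write

$$\tilde w=w(1+t_1),\quad \tilde\lambda=\lambda(1+t_2),\quad \tilde z=z(1+t_3),\quad \mu=\frac zw,\quad \tau=\frac{1+t_3}{1+t_1}.$$

The equations become

$$t_1=e\,\frac{g\mu}{w}(1+t_2)\tau^{1+e},\qquad t_2=\frac{z\mu^e}{\lambda}(1+t_3)\tau^e,\qquad t_3=-(1+e)\frac gz(1+t_2)\tau^e .$$

The three parameters $g\mu/w$, $z\mu^e/\lambda$ and $g/z$ are infinitesimal. The implicit function theorem therefore gives a solution with infinitesimal $t_1,t_2,t_3\in\mathbb F$. For this solution,

$$\Pi_{K^{(p,q)}}(w,-\lambda,z)=(\tilde w,\ \tilde z\tilde\mu^e,\ \tilde z). \tag{4}$$

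It follows that $\mathcal C$ contains $\tilde w$, $\tilde z$, $\tilde\lambda=\lambda+\tilde z\tilde\mu^e$ and

$$\tilde g:=\tilde\lambda\tilde\mu^e=\frac{z-\tilde z}{1+e}.$$

Since $\tilde g\lesssim\tilde\lambda,\tilde z,\tilde w$, part (i) shows that the ratios $\lambda/\tilde\lambda$, $z/\tilde z$ and $w/\tilde w$ lie in $\mathcal A(\tilde g)$. Each has limit $1$. By (i) again,

$$g=\tilde g\cdot(\lambda/\tilde\lambda)(z/\tilde z)^e(w/\tilde w)^{-e}\in\mathcal C .$$

If instead $\lambda\ll z$, the case just proved gives $g_0=z(z/w)^e\in\mathcal C$. Then $\lambda/z\in\mathcal A(z)\subset\mathcal A(g_0)$, so $g=g_0\lambda/z\in\mathcal C$. □

**Lemma 3.6.** *Assume that every Lipschitz semialgebraic function on $\mathbb R^{n-1}$ agrees, on each bounded set, with a realizable function. Let $f$ be a Lipschitz semialgebraic function on $\mathbb R^n$ and let $\alpha$ be generic. Then the germ of $f$ lies in $\mathcal C$.*

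*Proof.* Choose the coordinates as in Proposition 2.4. By assumption, every element of $\mathbb F_0$ with bounded gradient lies in $\mathcal C$. In particular, $y=|u_n-\theta|\in\mathcal C$ for every center $\theta$. For $b,r\in\mathbb F_0$ with $r>0$, we have the following rule:

$$\text{if } y\lesssim r \text{ and } b,\ \nabla r,\ r\nabla b \text{ are bounded, then } b\in\mathcal A(y). \tag{5}$$

Indeed, $r$ and $rb$ have bounded gradients, so $b\in\mathcal A(r)\subset\mathcal A(y)$.

**Case (R).** We have $f=f(u',\theta)+y\nu$ with $\nu$ bounded, and the first term lies in $\mathcal C$. By Proposition 2.4 and Lemma 3.5 (i), it suffices to show that every nonzero infinitesimal $cy^e$ lies in $\mathcal A(y)$. For $e=0$ this follows from (5) and Proposition 2.5, applied to $\alpha'$.

Let $e\ne0$, and put $\epsilon=\operatorname{sign}e$ and $v=|c|^{-1/e}\in\mathbb F_0$. Choose an integer $k>k_0$ with $ke\in\mathbb Z$. Up to sign, $cy^e$ is a positive integer power of the infinitesimal

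$$\mu=(y/v)^{\epsilon/k}.$$

So it suffices to show that $y\mu\in\mathcal C$.

Proposition 2.5 gives $0<r\in\mathbb F_0$ with bounded gradient such that $r\|\nabla v\|\lesssim v$, and $y\ll r$ by Proposition 2.4. If $\epsilon=-1$, then $v\ll y\ll r$. If $\epsilon=1$, then $y\ll v$, and we may assume $r\lesssim v$: otherwise $v$ has bounded gradient and can replace $r$. In both situations

$$\lambda:=r(r/v)^{\epsilon/k}\lesssim r,\qquad \|\nabla\lambda\|\lesssim\lambda/r\lesssim1 .$$

Hence $r,\lambda\in\mathcal C$. Finally,

$$y\mu=\lambda\,(y/r)^{(k+\epsilon)/k}\ll y .$$

The cone with $p/q=(k+\epsilon)/k$ is admissible, so Lemma 3.5 (ii) gives $y\mu\in\mathcal C$.

**Case (I).** We may assume $f\ne0$. By Proposition 2.4,

$$f=aN(z,b),\qquad z=(u_n-\theta_0)/c,$$

where $a,c\in\mathbb F_0$, $c>0$, $b\in\mathbb F_0^k$, $\theta_0$ is a center, and $z,b$ are infinitesimal.

*Step 1.* We arrange that, for all small real $s$, the following identity holds in $\mathbb F_0$:

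$$f(u',\theta_0+cs)=aN(s,b). \tag{6}$$

By cell decomposition, the formula $f=aN(z,b)$ holds on a band $\{u'\in V,\ h_1(u')<u_n<h_2(u')\}$ belonging to $\alpha$. Proposition 2.4 gives a center $\theta_1$ with

$$|u_n-\theta_1|\ll\min\{u_n-h_1,\ h_2-u_n,\ |u_n-\theta_0|\}.$$

It also gives a positive $c_1\in\mathbb F_0$ with $c_1\asymp|u_n-\theta_1|$, and a center $\theta_2$ with $|u_n-\theta_2|\ll c_1$. For real $s$ we have $h_1<\theta_2+c_1s<h_2$, and so

$$f(u',\theta_2+c_1s)=aN\Big(\frac{\theta_2-\theta_0}{c}+\frac{c_1}{c}s,\ b\Big).$$

Append the infinitesimals $(\theta_2-\theta_0)/c$ and $c_1/c$ to $b$, and replace $(\theta_0,c)$ by $(\theta_2,c_1)$. With the corresponding new $N$, both $f=aN(z,b)$ and (6) hold.

*Step 2.* We show that, after enlarging $b$ by further infinitesimals of $\mathbb F_0$,

$$f=f_1+c\,G(z,b),\qquad f_1\in\mathbb F_0, \tag{7}$$

for some Nash germ $G$.

Expand $N(s,t)=\sum_{j\ge0}N_j(t)s^j$. In the ring of Nash germs in $(s,t)$, the ideal $J$ generated by all $N_j$ with $j\ge1$ is generated by finitely many of them, say $N_1,\dots,N_l$. We have $N-N_0\in J+(s^i)$ for every $i$. Krull's intersection theorem gives Nash germs $M_j$ with

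$$N(s,t)=N_0(t)+\sum_{j=1}^lN_j(t)M_j(s,t). \tag{8}$$

If $N_1(b),\dots,N_l(b)$ all vanish, then (7) holds with $G=0$. Otherwise let $N_i(b)$ be the largest of them in absolute value. The germs $\beta_j=N_j(b)/N_i(b)$ are bounded; denote their limits by $\beta_j^0$.

Compare the coefficients of $s^i$ in (8), put $t=b$, divide by $N_i(b)$ and take limits. This shows that the real function $\sum_j\beta_j^0M_j(s,0)$ has coefficient $1$ at $s^i$, so it is not constant. Hence, for some small real $s$,

$$\sum_j\beta_j\big(M_j(s,b)-M_j(0,b)\big)\asymp1 .$$

By (6), (8) and the Lipschitz property of $f$,

$$aN_i(b)\asymp f(u',\theta_0+cs)-f(u',\theta_0)\lesssim c .$$

All the germs $aN_j(b)/c$, $1\le j\le l$, are therefore bounded. Appending their infinitesimal parts to $b$, we obtain (7) from (8).

*Step 3.* Apply Proposition 2.5, for $\alpha'$, to $c$ and the nonzero entries of $b$, obtaining $r\in\mathbb F_0$. If $c\ll r$, then $c$ has bounded gradient and we replace $r$ by $c$. Thus $r\lesssim c$, and the inequalities of Proposition 2.5 still hold. Choose a center $\theta$ with $y=|u_n-\theta|\ll r$. This is possible by Proposition 2.4, or with $\theta=\theta_0$ when $r=c$.

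The germ $\bar z=(\theta-\theta_0)/c\in\mathbb F_0$ is infinitesimal, and both $r\nabla\bar z$ and $r\nabla(r/c)$ are bounded. By (5), $\mathcal A(y)$ contains $\bar z$, $r/c$ and the entries of $b$. It contains $y/r$ by Lemma 3.5 (i). Hence it also contains $z=\bar z\pm(y/r)(r/c)$.

Write $G(s,t)-G(\bar s,t)=(s-\bar s)H(s,\bar s,t)$, where $H$ is a Nash germ. Then (7) becomes

$$f=f_2\pm y\,H(z,\bar z,b),\qquad f_2=f_1+c\,G(\bar z,b)\in\mathbb F_0 .$$

The term $yH(z,\bar z,b)$ lies in $\mathcal C$ by Lemma 3.5 (i), so it has bounded gradient. Therefore $f_2$ has bounded gradient and lies in $\mathcal C$. We conclude that $f\in\mathcal C$. □

*Proof of Theorem 3.1.* Projections onto closed convex sets are nonexpansive, and skewed products are semialgebraic. So (ii) implies (i) by the Tarski–Seidenberg theorem.

For the converse, extend each component of $f$ to $\mathbb R^n$. By Lemmas 3.1 and 3.2, it suffices to prove the following statement: *a Lipschitz semialgebraic function $f$ on $\mathbb R^n$ agrees with a realizable function on each bounded open box $X$.* We use induction on $n$. The case $n=0$ is trivial.

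Call a Lipschitz cell $U\subset X$ *good* if $f$ agrees on $U$ with a realizable function. We claim that finitely many good cells cover $X$ up to a set of dimension less than $n$.

Suppose not. Then the sets $X\setminus U$ with $U$ good, together with the sets $X\setminus Z$ with $Z$ semialgebraic and $\dim Z<n$, have the finite intersection property. They belong to an ultrafilter $\alpha$, which is generic. By Lemma 3.6, $f$ agrees with a realizable function on an open member of $\alpha$ contained in $X$. By Proposition 2.2, $\alpha$ then contains a good cell, a contradiction.

Let $U_1,\dots,U_l$ be such cells, and let $F_j$ be realizable with $F_j=f$ on $U_j$, hence on $\overline{U_j}$. The closures cover $X$. For one of these cells, written as in Definition 2.1, the closure is $\{a_i\le u_i\le b_i,\ i=1,\dots,n\}$. Put

$$d_j(u)=\sum_{i=1}^n\big([a_i(u_{<i})-u_i]_++[u_i-b_i(u_{<i})]_+\big).$$

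This function vanishes on $\overline{U_j}$. Each $a_i$ and $b_i$ depends on fewer than $n$ variables, so by induction $d_j$ agrees on $X$ with a realizable function.

Given $u$, define $u^*\in\overline{U_j}$ successively by letting $u_i^*$ be the point of $[a_i(u^*_{<i}),b_i(u^*_{<i})]$ nearest to $u_i$. Then

$$|u_i^*-u_i|\le d_j(u)+c\,\|u^*_{<i}-u_{<i}\|$$

for a constant $c$. Hence $\operatorname{dist}(u,U_j)$ is at most a constant times $d_j(u)$.

The function $F_j-f$ is Lipschitz and vanishes on $\overline{U_j}$. So for a large constant $\kappa$ we have $F_j+\kappa d_j\ge f$ everywhere, with equality on $\overline{U_j}$. Therefore

$$f=\min_{1\le j\le l}\,(F_j+\kappa d_j)\quad\text{on }X, \tag{9}$$

and Lemma 3.1 (i) completes the induction. □

Cones with $p\ne\frac12$ enter the proof only through (4). In Case (R), the normalized input $(1,-\lambda/w,z/w)$ tends either to a point $(1,y,0)$ with $y<0$, or to $(1,0,0)$. These are the two kinds of points that appear in cases (A) and (B) of [9, Theorem 3.3].

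**Theorem 3.2.** *Let $f:\mathbb R^n\to\mathbb R^m$.*

(i) *The representation* (1) *holds on $\mathbb R^n$, with linear $A,B$ and some skewed product $C$, if and only if $f$ is Lipschitz, semialgebraic and positively homogeneous.*

(ii) *It holds on $\mathbb R^n$ with affine $A,B$ if and only if $f$ is semialgebraic and $(x,t)\mapsto tf(x/t)$ is Lipschitz on $\mathbb R^n\times(0,\infty)$.*

*In both cases one can take $C=LK$ with $K$ admissible.*

*Proof.* The conditions are necessary because $\Pi_C$ is Lipschitz, semialgebraic and positively homogeneous. We prove sufficiency.

(i) We first show that each component of $f$ is realizable, so let $m=1$. If $F$ is realizable, multiply the constant terms of $b$ and $d$ in (2) by a new variable $t$. This gives a realizable function equal to $tF(x/t)$ for $t>0$.

Apply this to the realizable functions obtained, in the proof of Theorem 3.1, for the restrictions of $f$ to the $2n$ facets of $[-1,1]^n$. We get realizable functions $F_{i,\pm}$ that agree with $f$ on the cones $D_{i,\pm}=\{x:\pm x_i=\|x\|_\infty\}$. The realizable function $\|x\|_\infty\mp x_i$ vanishes on $D_{i,\pm}$ and is at least $\operatorname{dist}(x,D_{i,\pm})$. Formula (9) now shows that $f$ is realizable on all of $\mathbb R^n$.

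For general $m$, Lemma 3.2 gives (1) with affine $A,B$. Letting $t\to\infty$ in $f(x)=t^{-1}f(tx)$ replaces them by their linear parts.

(ii) Extend $tf(x/t)$ to $t=0$ by continuity, and to $t<0$ as an even function of $t$. Apply (i) and put $t=1$. □

The Lipschitz function $\sqrt{1+|x|}$ violates the condition in (ii). So boundedness of $D$ cannot be dropped from Theorem 3.1.

**Corollary 3.1.** *For every closed convex semialgebraic cone $\Gamma\subset\mathbb R^n$ there are an admissible cone $K$, a symmetric positive definite matrix $M$ and matrices $A,B$ such that*

$$\Pi_\Gamma(x)=A\cdot\operatorname*{arg\,min}_{v\in K}\Big\{\tfrac12\langle v,Mv\rangle-\langle Bx,v\rangle\Big\}\qquad\text{for all }x\in\mathbb R^n .$$

*For a nonempty closed convex semialgebraic set, the same holds on any prescribed bounded set of inputs, with affine $A,B$.*

*Proof.* Apply Theorems 3.2 and 3.1, and use $\Pi_{LK}(\zeta)=L\operatorname{arg\,min}_{v\in K}\|Lv-\zeta\|^2$. □

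We finish by showing that other natural families of cones are insufficient. For $0<\gamma\le1$, a Lipschitz and directionally differentiable map $F$ is *$\gamma$-order semismooth* if, at every $x$,

$$F(x+h)-F(x)-F'(x+h;h)=O(\|h\|^{1+\gamma})\qquad(h\to0).$$

Strong semismoothness is the case $\gamma=1$.

**Theorem 3.3.** *Let $\mathcal F$ consist of all symmetric cones and finitely many other closed convex semialgebraic cones. There is a rational $\beta>0$ such that the function $|x|^{1+\beta}$ on $[-1,1]$ has no representation* (1) *with $A,B$ affine and $C$ an invertible linear image of a finite product of cones from $\mathcal F$.*

*Proof.* Let $F$ be the projection onto one of the finitely many cones, and put

$$\omega_x(t)=t^{-1}\sup_{\|h\|=t}\|F(x+h)-F(x)-F'(x+h;h)\|.$$

Lipschitz semialgebraic maps are semismooth [3], so $\omega_x(t)\to0$ as $t\downarrow0$. The function $\omega_x(t)$ is semialgebraic in $(x,t)$. Hence the graph of each $\omega_x$ lies in a plane algebraic curve of degree at most some $d$ independent of $x$. The Newton polygon then gives $\omega_x(t)=O(t^{1/d})$.

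Projections onto symmetric cones are strongly semismooth [17]. So there is one $\gamma>0$ such that the projections onto all finite products of cones from $\mathcal F$ are $\gamma$-order semismooth. This property is unchanged when the cone is replaced by an invertible linear image [4, Lemma 2.2]. It is also preserved by composition with affine maps.

For $f(x)=|x|^{1+\beta}$ we have $f(h)-f(0)-f'(h;h)=-\beta|h|^{1+\beta}$. Any rational $\beta\in(0,\gamma)$ therefore has the stated property. □

## 4. Conclusion

We have characterized the maps obtained by composing affine maps with the Euclidean projection onto a skewed product of rational power cones. On bounded semialgebraic sets they are exactly the Lipschitz semialgebraic maps. On the whole space, with linear maps, they are exactly the positively homogeneous ones. The second order cone and rational power cones arbitrarily close to it suffice, while no finite set of rational exponents does. The proof uses compactness and gives no bound on the number of factors or on the condition number of $L$. Irrational exponents are not treated here.

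## References

[1] M. Baes, M. Diehl, and I. Necoara. Every continuous nonlinear control system can be obtained by parametric convex programming. *IEEE Trans. Automat. Control*, 53:1963–1967, 2008.

[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, Berlin, 1998.

[3] J. Bolte, A. Daniilidis, and A. Lewis. Tame functions are semismooth. *Math. Program.*, 117:5–19, 2009.

[4] R. Chen, J. Ma, and D. Sun. On the $p$-order semismoothness of the metric projection onto slices of the positive semidefinite cone. arXiv:2509.03977, 2025.

[5] L. El Ghaoui, F. Gu, B. Travacca, A. Askari, and A. Tsai. Implicit deep learning. *SIAM J. Math. Data Sci.*, 3:930–958, 2021.

[6] A. J. Engler and A. Prestel. *Valued Fields*. Springer, Berlin, 2005.

[7] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.*, 175:109–118, 2019.

[8] A. B. Hempel, P. J. Goulart, and J. Lygeros. Inverse parametric optimization with an application to hybrid system control. *IEEE Trans. Automat. Control*, 60:1064–1069, 2015.

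[9] L. T. K. Hien. Differential properties of Euclidean projection onto power cone. *Math. Meth. Oper. Res.*, 82:265–284, 2015. Statement numbers refer to the preprint of August 19, 2014.

[10] K. Kurdyka. On a subanalytic stratification satisfying a Whitney property with exponent 1. In *Real Algebraic Geometry*, Lecture Notes in Math. 1524, pages 316–322. Springer, 1992.

[11] J. J. Madden. Pierce–Birkhoff rings. *Arch. Math.*, 53:565–570, 1989.

[12] S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge Algebra Geom.*, 43:297–302, 2002.

[13] A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.*, 27:661–696, 1994.

[14] W. Pawłucki. Lipschitz cell decomposition in o-minimal structures I. *Illinois J. Math.*, 52:1045–1063, 2008.

[15] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2:26–44, 2018.

[16] C. Scheiderer. Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121, 2025.

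[17] D. Sun and J. Sun. Löwner's operator and spectral functions in Euclidean Jordan algebras. *Math. Oper. Res.*, 33:421–445, 2008.

[18] E. Winston and J. Z. Kolter. Monotone operator equilibrium networks. In *Advances in Neural Information Processing Systems 33*, 2020.

## Appendix A.

Throughout, $\alpha$ is a generic ultrafilter on $\mathbb R^n$.

**Proposition A.1.** *After a permutation of the coordinates, the following holds. If $r$ is a wall distance, or $r=|u_n-c|$ with $c\in\mathbb F_0$, then $|u_n-\theta|\lesssim r$ for some center $\theta$.*

*Proof.* Let $Y_i$ be the set of wall distances of the form $|u_i-\varphi(u_{\ne i})|$. The relation $\lesssim$ is a total preorder and there are finitely many $Y_i$. So one of them contains, for every wall distance $r$, an element $\lesssim r$. Number the coordinates so that it is $Y_n$. This proves the assertion for wall distances.

Now let $c\in\mathbb F_0$ and $\bar u=(u',c)$. Choose $i$ so that the $i$-th entry of the normal vector $(-\nabla c,1)$ is largest in absolute value. On some open member of $\alpha'$, the map $u'\mapsto\bar u_{\ne i}$ is a local diffeomorphism. It is semialgebraic with finite fibres, so it is injective on a smaller member. It sends $\alpha'$ to an ultrafilter whose members have dimension $n-1$.

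If $c$ is unbounded, the assertion is trivial. Otherwise this ultrafilter is generic, and $\bar u_i=\varphi(\bar u_{\ne i})$ for a germ $\varphi$ whose partial derivatives are at most $1$ in absolute value. Represent $\varphi$ by a Lipschitz semialgebraic function. Then

$$|u_i-\varphi(u_{\ne i})|\lesssim\|u-\bar u\|=|u_n-c|,$$

and the first part applies. □

The bounded germs form a henselian valuation ring $\mathcal O$ of the real closed field $\mathbb F$, with residue field $\mathbb R$.

**Proposition A.2.** *Let $\mathbb E$ be a subfield of $\mathbb F$ that contains $\mathbb R(u_1,\dots,u_n)$ and has divisible value group. Let $\mathcal N\subset\mathcal O$ contain $\mathbb E\cap\mathcal O$ and every Nash function of its own elements. Then $\mathcal N=\mathcal O$.*

*Proof.* The extension $\mathbb F/\mathbb E$ is algebraic, and it changes neither the residue field nor the value group. A henselian field of residue characteristic zero has no proper algebraic extension of this kind [6]. So $\mathbb F$ is the henselization of $\mathbb E$, and $\mathcal O$ is the henselization of $\mathbb E\cap\mathcal O$.

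The set $\mathcal N$ is a local ring whose maximal ideal consists of its infinitesimals. It is henselian, because a simple root of a polynomial is a Nash function of the coefficients. The universal property of henselization gives a local homomorphism $\mathcal O\to\mathcal N$ over $\mathbb E\cap\mathcal O$. By uniqueness, its composition with the inclusion $\mathcal N\subset\mathcal O$ is the identity. □

*Proof of Proposition 2.4.* Choose the coordinates as in Proposition A.1.

Suppose first that, for some $c_0\in\mathbb F_0$, the germ $y_0=|u_n-c_0|$ is not $\asymp$ to any element of $\mathbb F_0$. For every $c\in\mathbb F_0$ we then have

$$|u_n-c|\asymp\max\{y_0,|c-c_0|\}.$$

By Proposition A.1 there is a center $\theta$ with $y=|u_n-\theta|\asymp y_0$, and $y\lesssim r$ for every wall distance $r$. Also $y\lesssim1$. When $r\in\mathbb F_0$, the relation $y\lesssim r$ forces $y\ll r$.

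Put $\mathbb E=\bigcup_k\mathbb F_0(y^{1/k})$. Nonzero terms $cy^e$ with different exponents are never $\asymp$, so every nonzero finite sum of such terms has a dominant term. Thus every nonzero element of $\mathbb E$ is a term $cy^e$ times a Nash function, with nonzero limit, of infinitesimal terms. The value group of $\mathbb E$ is therefore divisible, and so equals that of $\mathbb F$. Apply Proposition A.2 to the set of all Nash functions of infinitesimal terms. This gives case (R).

Suppose now that, for every $c\in\mathbb F_0$, there is $c_1\in\mathbb F_0$ with $u_n-c\asymp c_1$. If $t$ is the limit of $(u_n-c)/c_1$, then $u_n-c-tc_1\ll u_n-c$. Together with Proposition A.1, this gives the first property in (I).

For a center $\theta$, let $\mathcal N_\theta$ be the set of Nash functions of infinitesimals of the form $c$ or $c(u_n-\theta)$, with $c\in\mathbb F_0$. If $u_n-\tilde\theta\lesssim u_n-\theta$, then $\mathcal N_\theta\subset\mathcal N_{\tilde\theta}$, because

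$$c(u_n-\theta)=c(u_n-\tilde\theta)+c(\tilde\theta-\theta).$$

Hence the union $\mathcal N$ of the sets $\mathcal N_\theta$ is closed under Nash functions.

Since $\mathbb F_0$ is real closed, a nonzero polynomial in $\mathbb F_0[u_n]$ is an element of $\mathbb F_0$ times a product of factors $u_n-a$ and $(u_n-a)^2+b^2$. For each factor choose $\theta$ with $u_n-\theta\ll u_n-a$. Expanding in powers of $u_n-\theta$ shows that the factor equals its value at $\theta$ times an element of $\mathcal N_\theta$ with limit $1$.

So $\mathbb E=\mathbb F_0(u_n)$ has the same divisible value group as $\mathbb F_0$, and $\mathbb E\cap\mathcal O\subset\mathcal N$. The second property in (I) follows, and Proposition A.2 gives $\mathcal N=\mathcal O$. Finally, finitely many arguments $c_j(u_n-\theta)$ are all multiples of the largest one by bounded elements of $\mathbb F_0$. This gives the form stated in the third property. □

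*Proof of Proposition 2.5.* By taking the smallest $r$, it suffices to treat one germ $f$. We use induction on $n$, with $r=1$ for $n=0$.

In both cases of Proposition 2.4 we can write

$$f=c_0y^{e_0}N(c_1y^{e_1},\dots,c_ky^{e_k}),$$

where $y$ is a wall distance, $0\ne c_j\in\mathbb F_0$, the arguments of $N$ are infinitesimal and $N(0)\ne0$. Logarithmic differentiation gives

$$\frac{\|\nabla f\|}{|f|}\lesssim\frac1y+\sum_{j=0}^k\frac{\|\nabla c_j\|}{|c_j|}.$$

By induction, the sum is $\lesssim1/r_0$, where $r_0$ is $1$ or a wall distance of $\alpha'$. Wall distances of $\alpha'$ are also wall distances of $\alpha$, so $r=\min\{y,r_0\}$ has the required property. □
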